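# Exact Guarantees on the Global Convergence of the Sub-gradient Method for Rank-$r$ Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the Burer–Monteiro $\ell_1$ formulation of robust principal component analysis (RPCA) beyond rank one. Simulations have long indicated that the randomly initialized sub-gradient method solves this non-convex and non-smooth problem. We prove that it does, for every fixed rank, when the true factors have independent standard Gaussian entries. Started from a small random point, with no regularizer, projection or spectral step, the method converges linearly to the true matrix with probability tending to one. The result covers symmetric and rectangular matrices, missing entries, and outliers of unbounded size. When the outliers have random signs, any fixed corruption rate below one is allowed. We also show that the formulation has no benign landscape in general. It has spurious local minima at every rank $r\ge2$, even with complete and noiseless data, and for $r\ge3$ both the true and the spurious factors can be strictly positive.

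## 1 Introduction

In RPCA, one observes the entries in a set $\Omega$ of an $m\times n$ matrix
$$X=M^*+S,$$
where $M^*$ has rank $r$ and $S$ contains outliers. The goal is to recover $M^*$ exactly. Convex relaxations achieve this [1], but they use $mn$ variables. The Burer–Monteiro alternatives, for $M^*=U^*U^{*\top}$ and $M^*=U^*V^{*\top}$ respectively, are
$$\min_{U\in\mathbb R^{n\times k}}\ \frac1{2n}\big\|\mathcal P_\Omega(X-UU^\top)\big\|_{\ell_1},\tag{S-RPCA}$$
$$\min_{U\in\mathbb R^{m\times k},\,V\in\mathbb R^{n\times k}}\ \frac1{\sqrt{mn}}\big\|\mathcal P_\Omega(X-UV^\top)\big\|_{\ell_1}.\tag{A-RPCA}$$
Here $k\ge r$ is the search rank, $\|\cdot\|_{\ell_1}$ is the entrywise norm, and $\mathcal P_\Omega$ sets unobserved entries to zero. We analyze the simplest method for these problems.

> **Algorithm 1 (Sub-gradient method).** Draw the entries of the initial factors independently from $N(0,\alpha^2)$. At iteration $t=0,1,\dots$, subtract $\eta_t=\eta_0(1-\gamma)^t$ times any sub-gradient of the objective. Denote the product of the current factors by $M_t$.

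Fattahi and Sojoudi [2] proved that the positive rank-1 problem has no spurious local minimum. They also observed that the sub-gradient method keeps working at higher rank, and proposed two explanations: either spurious local minima do not exist, or the method escapes them. This leaves the main question open: *Does randomly initialized local search solve the $\ell_1$ formulation of the rank-$r$ RPCA?*

### 1.1 The Issue with Landscape-Based Proofs

The usual approach shows that every local minimum is the true solution and then applies a saddle-avoidance theorem. Its first step fails here for two reasons. Spurious local minima exist for incoherent, noiseless and fully observed data (Section 8). Moreover, a single large outlier can prevent the true solution from being a global minimum [7, Remark 1].

We therefore follow the trajectory of the algorithm. The main difficulty is that the sub-gradient involves the entrywise sign of the residual. This sign matrix is generally not close to a multiple of the residual, so the dynamics cannot be treated as a perturbation of least squares.

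## 2 Contributions

Let $\nu_r=\mathbb E|\theta_1|$ for $\theta$ uniform on the unit sphere of $\mathbb R^r$. Note that $\nu_r\ge\sqrt{2/(\pi r)}$.

**Assumption 1.** The numbers $k\ge r\ge1$, $p\in(0,1]$ and $d\in[0,1)$ are fixed, and $\sqrt n\le m\le n$.

- The entries of the true factors are independent $N(0,1)$ variables.
- Each entry of $X$ is observed independently with probability $p$.
- The $S_{ij}$ are independent and $\mathbb P(S_{ij}\ne0)\le d$. Their laws may depend on $i$, $j$ and $n$.
- The factors, $\Omega$ and $S$ are independent. In the symmetric case, $\Omega$ and $S$ are generated for $i\le j$ and then symmetrized.
- Either **(a)** every $S_{ij}$ has a law symmetric about zero, or **(b)** $d<\nu_r/(1+\nu_r)$.

The thresholds in (b) are about $0.50,\ 0.39,\ 0.33,\ 0.30,\ 0.27$ for $r=1,\dots,5$. Neither case restricts the size of the outliers.

**Theorem 1 (Informal, Global Convergence).** *Let Assumption 1 hold with $k=r$, and take $\alpha=e^{-\log^2n}$, $\eta_0=\log^{-4}n$ and $\gamma=\log^{-7}n$. With probability tending to one, Algorithm 1 satisfies*
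$$\max_{i,j}|(M_t-M^*)_{ij}|\le(1-\gamma)^t\log^3n\qquad\text{for all }t\ge0.$$

These parameters depend only on $n$, and accuracy $\varepsilon$ takes $\mathrm{polylog}(n)\log(1/\varepsilon)$ iterations. For $k>r$, a suitable total step length gives an error smaller than any power of $1/n$.

**Theorem 2 (Informal, Spurious Local Minima).** *For every $r\ge2$, the noiseless and fully observed (S-RPCA) with $k=r$ has spurious local minima for an open set of true factors. For $r\ge3$, the same holds for the positive RPCA.*

Theorem 2 rules out the first explanation in [2] as a general statement. Theorem 1 shows that the algorithm nevertheless succeeds on the standard random model. Its scope is limited to that model: the factors are isotropic rather than positive, and $r$ and $p$ do not vary with $n$.

The key to Theorem 1 is a hidden non-negativity. After a rotation determined by the initial point, the iterates follow a flow in which each coordinate of each row has the sign of the corresponding true coordinate. Along this flow, the rank-$r$ problem splits into $r$ weighted *positive rank-1* problems. The columns interact only through non-negative weights, and an entropy decreases whatever those weights are.

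## 3 Related Work

### 3.1 Non-smooth and Low-rank Optimization

**Landscape.** The rank-1 $\ell_1$ landscape is studied in [2, 3, 4, 5]. Zhang [8] found spurious local minima for non-negative recovery with a squared loss, caused by the constraints. The minima in Section 8 lie in the interior of the orthant.

**Local convergence.** Geometric step sizes give linear convergence near sharp minima of weakly convex functions [11]. This has been applied to robust low-rank recovery in [12, 13]. Our last phase follows the same principle and uses the approximate conservation of balance from [19].

**Small initialization.** The interpretation of the first iterations as a power method appears in [10]. Ma and Fattahi [9] proved global guarantees for the $\ell_1$ loss with dense Gaussian measurements, using a restricted isometry property that entrywise observations lack.

Our comparison with a population flow is in the spirit of mean-field analyses such as [17]. Our entropies are averaged versions of the ratio argument in [2], and resemble the Lyapunov functions of mass-action kinetics [18].

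### 3.2 Comparison to the Existing Results on RPCA

The closest results are [6] and [7]. Cai, Lai and Li [6] prove convergence of the sub-gradient method from almost every initial point for the symmetric rank-1 problem without outliers. Gong, Lai and Ma [7] treat incoherent matrices of general rank with corruption rate $O(1/\log(mn))$. They show that the true solutions are sharp local minima when $k=r$ and strict saddles when $k>r$, and they ask why the method approaches these saddles. Theorem 5 gives an explanation in the Gaussian model.

Other methods apply to broader classes of matrices. These include convex relaxation [1], which also tolerates dense errors with random signs [14], thresholded gradient descent with a spectral start [15], and a regularized least-squares formulation [16]. To our knowledge, Theorem 4 is the first global exact-recovery guarantee for the sub-gradient method on the unmodified $\ell_1$ formulation of the RPCA at rank above one.

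## 4 Preliminaries

**Notation.** We use $|\cdot|$ for the Euclidean norm and abbreviate "with probability tending to one as $n\to\infty$" to "w.h.p." Unspecified positive constants may change between lines. They never depend on $n$, $m$ or the laws of the $S_{ij}$. Put
$$g=p(1-d),\quad L=2\sqrt{\log n},\quad T=\eta_0/\gamma,\quad T_t=\eta_t/\gamma,\quad\tau_t=T-T_t.$$
Thus $T$ is the total step length, $\tau_t$ is the length used before iteration $t$, and $T_t$ is the length remaining.

**Assumption 2.** $\gamma\ge1/n$, $\ T/\log^2n\to\infty$, and $\eta_0T\to0$.

This implies $\sum_t\eta_t^2\to0$ and $\gamma L^8\to0$.

**Symmetrization.** For (S-RPCA), set $I=I_1=I_2=\{1,\dots,n\}$, and let $w_i$ be the rows of $U$. For (A-RPCA), let $I$ be the disjoint union of the row set $I_1$ and the column set $I_2$, and let $w_i$ be the rows of $(m/n)^{1/4}U$ and $(n/m)^{1/4}V$. We call $I_1$ and $I_2$ the *sides*.

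In both cases, $W$ has rows $w_i$, and $A$ has the rows $a_i$ of the true factors. For $i,j$ on opposite sides, $X_{ij}=X_{ji}=\langle a_i,a_j\rangle+S_{ij}$, and $\omega_{ij}\in\{0,1\}$ indicates whether this entry is observed.

Let $\mathbb A_i$ be the average over a uniformly chosen side and a uniform $i$ in that side. Let $\mathbb A_{j|i}$ be the average over the side opposite to $i$, and put $\mathbb A_{ij}=\mathbb A_i\mathbb A_{j|i}$. Define
$$\langle W,W'\rangle=\mathbb A_i\langle w_i,w_i'\rangle,\qquad\|W\|_q=(\mathbb A_i|w_i|^q)^{1/q},\qquad([\Lambda]W)_i=\mathbb A_{j|i}\Lambda_{ij}w_j.$$
For a symmetric array $\Lambda$ with entries in $[-1,1]$, the operator $[\Lambda]$ is self-adjoint and
$$\|[\Lambda]\|_{\rm op}\le(\mathbb A_{ij}\Lambda_{ij}^2)^{1/2},\qquad\|[\Lambda]W\|_\infty\le2\|W\|_2.\tag1$$

**Definition 1.** A symmetric array $\Lambda$ is a *$\xi$-sign at $W$* if $|\Lambda_{ij}|\le\omega_{ij}$, and $\Lambda_{ij}=\omega_{ij}\operatorname{sgn}(X_{ij}-\langle w_i,w_j\rangle)$ whenever $|X_{ij}-\langle w_i,w_j\rangle|>\xi$.

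For both problems, Algorithm 1 becomes
$$W_{t+1}=W_t+\eta_t[\Lambda_t]W_t,\tag2$$
where $\Lambda_t$ is a $0$-sign at $W_t$. The next lemma replaces the Lipschitz continuity of the gradient.

**Lemma 1.** *If $\Lambda,\Lambda'$ are $\xi$-signs at $W,W'$, and $D=W-W'$, then*
$$\langle D,[\Lambda]W-[\Lambda']W'\rangle\le\tfrac12\langle D,[\Lambda+\Lambda']D\rangle+2\xi.$$

*Proof.* Let $\rho,\rho'$ be the two residual arrays. By symmetry, the left side minus $\frac12\langle D,[\Lambda+\Lambda']D\rangle$ equals
$$\tfrac12\langle D,[\Lambda-\Lambda'](W+W')\rangle=-\tfrac12\mathbb A_{ij}(\Lambda_{ij}-\Lambda'_{ij})(\rho_{ij}-\rho'_{ij}).$$
Entrywise, $\Lambda\rho\ge\omega|\rho|-2\xi\ge\Lambda'\rho-2\xi$, and likewise $\Lambda'\rho'\ge\Lambda\rho'-2\xi$. Adding these gives the claim. ∎

We also need a small-ball bound. For independent $a,a'\sim N(0,I_r)$, any real $s$, and $x>0$,
$$\mathbb P(|\langle a,a'\rangle+s|\le x)+\mathbb P(||a|^2+s|\le x)\le C\sqrt x.\tag3$$
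The first probability is at most $\mathbb E\min(1,x/|a|)\le\sqrt x\,\mathbb E|a|^{-1/2}$. The second is bounded using the $\chi^2_r$ density.

## 5 Base Case: Population RPCA

We first average out the data. A *state* is a pair $(i,a)$, where $i$ is drawn as in $\mathbb A_i$ and $a\sim N(0,I_r)$. We write $\mathbb E$ for the expectation over a state, and $\mathbb E'$ for the expectation over a fresh state $(j,a')$ on the opposite side. A prime on a function means evaluation at $(j,a')$. Norms in this section are $L^q$ norms over states. Define
$$\psi_{ij}(x)=p\,\mathbb E_S\operatorname{sgn}(x+S_{ij}),\qquad(\mathcal Kv)(i,a)=\mathbb E'[\psi_{ij}(\langle a,a'\rangle)v'].$$

**Lemma 2.** *There are $\Delta=\Delta(r,p,d)\in(0,g\nu_r/4]$, $\lambda\in[g\nu_r,1]$, and a function $f$ with $g\nu_r\le f\le1/(g\nu_r)$ such that $\varphi(i,a)=\sqrt r\,f(i,|a|)\,a/|a|$ has the following properties:*

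1. *$\mathbb E\varphi\varphi^\top=I_r$ on each side, $\mathcal K\varphi=\lambda\varphi$, and $\|\mathcal K\|_{\rm op}=\lambda$.*
2. *The operator $\mathcal R$ with kernel $\psi_{ij}(\langle a,a'\rangle)-\lambda\langle\varphi,\varphi'\rangle$ has norm at most $\lambda-2\Delta$.*

*Proof.* See Appendix A.

Note that $\varphi$ is a nonlinear function of $a$. Hence, the first iterations do not identify the true column space, and the remaining trajectory must be controlled globally.

For $\delta>0$, let $\operatorname{sgn}_\delta(x)=\max(-1,\min(1,x/\delta))$ and $\psi^\delta_{ij}(x)=p\,\mathbb E_S\operatorname{sgn}_\delta(x+S_{ij})$. The *population flow* is
$$\dot v=\mathbb E'\big[\psi^\delta_{ij}(\langle a,a'\rangle-\langle v,v'\rangle)\,v'\big],\qquad v(i,a)\in\mathbb R^r.\tag4$$
On bounded Borel functions, its right side is locally Lipschitz and bounded by $\min(\|v\|_\infty,2\|v\|_2)$. Solutions therefore exist for all time and are unique.

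**Theorem 3.** *For every $B\ge1$ and $\varepsilon>0$, there are $C,c_*>0$ with the following property. Let $0<c\le c_*$, $0<\delta\le c^2$ and $\sigma\in[1/B,B]^r$. Start (4) at $v(0)=c\operatorname{diag}(\sigma)\varphi$, and put $c(\tau)=ce^{\lambda\tau}$. Then there is a time $\tau_*$ such that*
$$\|v(\tau_*)-a\|_2\le\varepsilon,\qquad c(\tau_*)\le C,\qquad\|v(\tau)\|_\infty\le Cc(\tau)\ \text{ on }[0,\tau_*].$$

**Proof of Theorem 3.**

*Step 1: Reduction to positive rank-1 problems.* By uniqueness, $v(i,Ra)=Rv(i,a)$ at all times for every diagonal sign matrix $R$. Hence $v_l=\operatorname{sgn}(a_l)y_l$, where $y_l$ depends only on $i$ and the magnitudes $x_1=|a_1|,\dots,x_r=|a_r|$. Define the rank-1 residuals
$$\rho_l=x_lx_l'-y_ly_l'.$$
Then $\langle a,a'\rangle-\langle v,v'\rangle=\langle\epsilon,\rho\rangle$, where the signs $\epsilon_l=\operatorname{sgn}(a_la_l')$ are independent and uniform given the magnitudes. Thus (4) becomes
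$$\dot y_l=\mathbb E'[K_ly_l'],\qquad K_l=\mathbb E_\epsilon\big[\epsilon_l\,\psi^\delta_{ij}(\langle\epsilon,\rho\rangle)\big].$$
The kernel $K_l$ is symmetric in the two states, and $|K_l|\le1$. Writing $Z=\sum_{l'\ne l}\epsilon_{l'}\rho_{l'}$, we have
$$K_l=\tfrac12\mathbb E_\epsilon\big[\psi^\delta_{ij}(Z+\rho_l)-\psi^\delta_{ij}(Z-\rho_l)\big].$$
Since $\psi^\delta_{ij}$ is non-decreasing, $K_l\rho_l\ge0$, and $K_l=0$ when $\rho_l=0$.

The function $\psi^\delta_{ij}-g\operatorname{sgn}_\delta$ is also non-decreasing, and $\langle\epsilon,\rho\rangle$ is symmetrically distributed. Therefore
$$\sum_lK_l\rho_l=\mathbb E_\epsilon\big[\langle\epsilon,\rho\rangle\psi^\delta_{ij}(\langle\epsilon,\rho\rangle)\big]\ge g\big(\mathbb E_\epsilon|\langle\epsilon,\rho\rangle|-\delta\big)\ge g\big(\max_l|\rho_l|-\delta\big).\tag5$$

Each $y_l$ stays non-negative. To see this, let $\mu(\tau)=\sup(-y_l)_+$, so that $\mu(0)=0$. Consider a state with $y_l<0$. If $y_l'\ge0$, then $\rho_l\ge0$ and $K_ly_l'\ge0$. If $y_l'<0$, then $K_ly_l'\ge-\mu$. It follows that $\mu(\tau)\le\int_0^\tau\mu$, and hence $\mu\equiv0$.

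*Step 2: Entropies.* For an odd non-decreasing function $h$, put $\Psi(y,x)=\int_x^y2z\,h(\log(z/x))\,dz\ge0$. Exchanging the two states gives
$$\frac d{d\tau}\mathbb E\Psi(y_l,x_l)=\mathbb E\mathbb E'\Big[K_l\,y_ly_l'\Big(h\big(\log\tfrac{y_l}{x_l}\big)+h\big(\log\tfrac{y_l'}{x_l'}\big)\Big)\Big]\le0.\tag6$$
Indeed, the sum of the two logarithms has the sign of $-\rho_l$, and the sum of their $h$-values has that sign or vanishes. We use two choices:
$$\Psi_0=y^2\log(y/x)-\tfrac12(y^2-x^2),\qquad\Psi_\beta=(y^2-x^2/\beta^2)_++(\beta^2x^2-y^2)_+,$$
where $0<\beta<1$. They correspond to $h(u)=u$ and $h(u)=\operatorname{sgn}(u)\mathbf 1\{|u|>\log(1/\beta)\}$. For both, (6) is valid at almost every time, because $y_l$ is bounded on bounded time intervals and $\log x_l$ is integrable.

*Step 3: Leaving the origin.* As long as $\|v\|_2\le2|\sigma|c(\tau)$, integrating $\|\dot v\|_\infty\le2\|v\|_2$ gives $\|v\|_\infty\le Cc(\tau)$. The signs defining (4) and $\mathcal K$ agree unless $|\langle a,a'\rangle+S_{ij}|\le\delta+\|v\|_\infty^2$. By (3), this event has probability at most $Cc(\tau)$. Thus $\|\dot v-\mathcal Kv\|_2\le Cc(\tau)^{3/2}$, and Duhamel's formula yields
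$$\|v(\tau)-c(\tau)\operatorname{diag}(\sigma)\varphi\|_2\le Cc(\tau)^{3/2}.\tag7$$
Take a small $s>0$ and set $c_*=s$. By continuity, these bounds persist up to the time $\bar\tau$ at which $c(\bar\tau)=s$. Below, $o_s(1)$ denotes a quantity that tends to zero with $s$, uniformly in $c,\delta,\sigma,m,n$ and the outlier laws.

*Step 4: No column collapses.* Set $\beta=s^2$. At time $\bar\tau$ we have $y_l\le Cs$, so
$$\mathbb E(y_l^2-x_l^2/\beta^2)_+\le Cs^2\,\mathbb P(x_l\le C\beta s)\le Cs\beta^2.$$
Moreover, (7) and $|\varphi_l|\ge g\nu_rx_l/|a|$ give $\mathbb P(y_l/s<sx_l)=o_s(1)$. Hence $\mathbb E\Psi_\beta=\beta^2o_s(1)$ at time $\bar\tau$, and by (6) at all later times. On the event $y_l<\beta x_l/2$, we have $\Psi_\beta\ge\frac34\beta^2x_l^2$. Since $x_l$ has no atom at zero,
$$\mathbb P(y_l<\beta x_l/2)=o_s(1)\qquad\text{uniformly in }\tau\ge\bar\tau.\tag8$$

*Step 5: Reaching the true solution.* Let $\mathcal H=\sum_l\mathbb E\Psi_0(y_l,x_l)$. For small $s$ we have $y_l(\bar\tau)\le1$, so $\mathcal H(\bar\tau)\le C_r$ for a constant depending only on $r$.

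Let $\mathcal G$ be the event that $y_l\ge\beta x_l/2$ and $y'_l\ge\beta x'_l/2$ for all $l$. Combining (5), (6) and the inequality $z|\log(u/z)|\ge|u-z|\min(1,z/u)$ gives
$$-\dot{\mathcal H}\ge\frac{g\beta^2}4\Big(\mathbb E\mathbb E'\big[\mathbf 1_{\mathcal G}\max_l|\rho_l|\big]-\delta\Big).$$
Since $\mathcal H\ge0$, the expectation on the right is at most $s+\delta$ at some time $\tau_*\in[\bar\tau,\bar\tau+5C_r/(gs^5)]$. Together with (8), this shows that $\rho_l(\tau_*)\to0$ in probability as $s\to0$.

The bound $\mathcal H\le C_r$ also gives $\mathbb E[y_l^2\mathbf 1\{y_l>Rx_l\}]\le C_r/(\log R-\frac12)$ for $R\ge e$. Thus $y_l^2$ is uniformly integrable. So is $\rho_l^2$, because the two states are independent given their sides. Therefore $\mathbb E\mathbb E'\rho_l^2=o_s(1)$ at time $\tau_*$.

The function $y_l$ has the same $L^2$ norm $N$ on both sides: this holds initially and is preserved by the symmetry of $K_l$. Let $q_1,q_2\in[0,N]$ be the means of $x_ly_l$ on the two sides. Then
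$$\mathbb E\mathbb E'\rho_l^2=(N^2-1)^2+2(N^2-q_1q_2).$$
Hence $N,q_1,q_2=1+o_s(1)$, and $\|y_l-x_l\|_2=o_s(1)$. Fix $s$ so that $\|v(\tau_*)-a\|_2\le\varepsilon$. The other two bounds follow because $\tau_*-\bar\tau$ is now bounded and $\|\dot v\|_\infty\le\|v\|_\infty$. ∎

## 6 Extension to Finite Data Matrices

Throughout this section, Assumptions 1 and 2 hold. Let $\Lambda^\circ_{ij}=\omega_{ij}\operatorname{sgn}X_{ij}$, and let $\Phi$ have rows $\varphi(i,a_i)$.

**Lemma 3.** *The following statements hold w.h.p.:*

1. *$\|A\|_\infty\le L$, $\ \min|X_{ij}|\ge n^{-5}$, and $\mathbb A_{ij}|X_{ij}|^{-1/5}\le C$.*
2. *The top $r$ eigenvalues of $[\Lambda^\circ]$ are within $n^{-1/5}$ of $\lambda$, and the others are at most $\lambda-\Delta$.*
3. *The span of the top $r$ eigenvectors has an orthonormal basis $\hat\Phi$ with $\|\hat\Phi-\Phi\|_2\le n^{-1/5}$.*

*Proof.* See Appendix B.

A $\xi$-sign $\Lambda$ at $W$ differs from $\Lambda^\circ$ only where $|X_{ij}|\le\xi+\|W\|_\infty^2$. Hence (1), Lemma 3 and Markov's inequality give
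$$\lambda_{\max}([\Lambda])\le\lambda+n^{-1/5}+C(\xi+\|W\|_\infty^2)^{1/10}.\tag9$$

Call a sequence in $\mathbb R^{I\times r}$ *$\zeta$-admissible* if it obeys (2) with each $\Lambda_t$ a $\zeta$-sign at $W_t$. We always take $0\le\zeta\le n^{-9}$. This tolerance will absorb the extra columns when $k>r$.

**Proposition 1.** *Fix $B\ge1$ and $\varepsilon>0$. Let $c\in[n^{-4},2n^{-4}]$, $\sigma\in[1/B,B]^r$ and $t_0$ be deterministic, with $\lambda T_{t_0}\ge5\log n$. Then the following holds w.h.p., uniformly in these choices. For every $\zeta$-admissible sequence with*
$$\|W_{t_0}-c\,\Phi\operatorname{diag}(\sigma)\|_2=o(c),\qquad\|W_{t_0}\|_\infty=O(c),$$
*there is $t_1\ge t_0$ such that $\tau_{t_1}-\tau_{t_0}\le C\log n$, $\ \|W_{t_1}-A\|_2\le2\varepsilon$, and $\|W_t\|_\infty\le C$ for $t_0\le t\le t_1$.*

*Proof.* Apply Theorem 3 with $\delta=n^{-9}$, and note that $\lambda\tau_*\le4\log n+C$. Let $Y(\tau)$ have rows $Y_i=v(\tau)(i,a_i)$. The array $\Lambda'_{ij}=\omega_{ij}\operatorname{sgn}_\delta(X_{ij}-\langle Y_i,Y_j\rangle)$ is a $\delta$-sign at $Y$. Write
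$$\dot Y=[\Lambda']Y+e.$$
Given $a_i$, the terms $\Lambda'_{ij}Y_j$ with $j\ne i$ are independent, bounded by $Cc(\tau)$, and have the means appearing in (4). Thus $\|e(\tau)\|_2$ has expectation at most $Cc(\tau)/\sqrt m$. By Markov's inequality, $\int_0^{\tau_*}\|e\|_2/c(\tau)\,d\tau=o(1)$ w.h.p.

Interpolate the iterates linearly, with $W(\tau_t-\tau_{t_0})=W_t$, and put
$$z(\tau)=\|W(\tau)-Y(\tau)\|_2^2/c(\tau)^2.$$
While $z\le1$, we have $\|W(\tau)\|_2\le Cc(\tau)$. By (1), it follows that $\|W(\tau)\|_\infty\le Cc(\tau)$, and that $\|W(\tau)-W_t\|_\infty\le C\eta_tc(\tau)$ during step $t$. In particular, $\Lambda_t$ is an $(n^{-9}+C\eta_tc(\tau)^2)$-sign at $W(\tau)$.

Now apply Lemma 1 and (9). The leading rate $2\lambda$ cancels against the growth of $c(\tau)^2$, leaving
$$\dot z\le C\big(n^{-1/5}+c(\tau)^{1/5}\big)z+C\Big(\eta_t+\frac1n+\frac{\|e\|_2}{c(\tau)}\Big).$$
On $[0,\tau_*]$, the coefficient of $z$ has a bounded integral, since $c(\tau)$ grows exponentially and $c(\tau_*)\le C$. The second term has integral $o(1)$, since $\sum\eta_t^2\to0$. As $z(0)=o(1)$, Grönwall's inequality gives $z=o(1)$ on the whole interval.

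Finally, Chebyshev's inequality gives $\|Y(\tau_*)-A\|_2\le\varepsilon+o(1)$ w.h.p. Take $t_1$ to be the last iteration before time $\tau_*$. ∎

The next proposition shows that a neighborhood of constant radius suffices for exact recovery.

**Proposition 2.** *There is $\varepsilon_0=\varepsilon_0(r,p,d)>0$ such that the following holds w.h.p. If a $\zeta$-admissible sequence satisfies $\|W_{t_1}-A\|_2\le\varepsilon_0$ and $\|W_{t_1}\|_\infty\le L$, and $T_{t_1}/T$ is bounded below by a positive constant, then its rows satisfy*
$$\max_{i,j}|\langle w_i,w_j\rangle-M^*_{ij}|\le T_t+\zeta/\gamma\qquad\text{at every iteration }t\ge t_1.$$

*Proof.* See Appendix C.

## 7 Global Convergence of the Sub-gradient Method

We now state the formal results. They apply to both (S-RPCA) and (A-RPCA), and hold simultaneously for all choices of sub-gradients.

**Theorem 4.** *Suppose that*

- *(i) Assumptions 1 and 2 hold;*
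- *(ii) $e^{-n^{1/10}}\le\alpha\le n^{-6/\Delta}$;*
- *(iii) $k=r$ and $T\ge2\log(1/\alpha)/(g\nu_r)$.*

*Then w.h.p. Algorithm 1 satisfies*
$$\max_{i,j}|(M_t-M^*)_{ij}|\le T(1-\gamma)^t\qquad\text{for all }t\ge0.$$

The parameters in Theorem 1 satisfy these conditions for large $n$.

**Theorem 5.** *Suppose that (i) and (ii) hold and $k>r$. Put $\theta=g\nu_r\Delta/8$, and suppose that*
$$(1+\theta)\log(1/\alpha)\le\lambda T\le(1+2\theta)\log(1/\alpha).$$
*Then w.h.p. $\max_{i,j}|(M_t-M^*)_{ij}|\le T(1-\gamma)^t+\alpha^{\Delta/2}$ for all $t\ge0$.*

In Theorem 5, the choice of $T$ depends on $\lambda$, and hence on the outlier laws. Assumption 2 forces $\log(1/\alpha)\gg\log^2n$, so the final error is smaller than any power of $1/n$.

**Proof of Theorems 4 and 5.**

*Initialization.* Each column of $W_0$ is an isotropic Gaussian vector for the inner product of Section 4. Its standard deviation in a unit direction is $c_0=\alpha/\sqrt n$ in the symmetric case and $c_0=\alpha/(4mn)^{1/4}$ in the asymmetric case. The projection of $W_0$ onto the span of $\hat\Phi$ is therefore $c_0\hat\Phi\Gamma$, where $\Gamma$ is a standard Gaussian $r\times k$ matrix independent of the data. Also, $\|W_0\|_\infty\le nc_0$ w.h.p.

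Condition on $\Gamma$. It suffices to treat the case in which its singular values $\sigma_l$ lie in $[1/B,B]$, since we can let $B\to\infty$ after $n\to\infty$. Write $\Gamma=O[\operatorname{diag}(\sigma),0]\tilde O^\top$ with $O,\tilde O$ orthogonal. Replace $W_t$ by $W_t\tilde O$ and $a_i$ by $O^\top a_i$. This changes neither $M_t$, $M^*$, nor the law of the data, and $\varphi(i,O^\top a)=O^\top\varphi(i,a)$. We may thus assume that $\Gamma=[\operatorname{diag}(\sigma),0]$.

*Linear phase.* Put $c_t=c_0e^{\lambda\tau_t}$, and let $t_0$ be the first iteration with $c_{t_0}\ge n^{-4}$. Then $c_{t_0}\le2n^{-4}$ and $\lambda\tau_{t_0}\le\log(1/\alpha)$. Under either theorem, $t_0$ exists and $T_{t_0}/T$ is bounded below.

Consider the linear iteration $\tilde W_{t+1}=\tilde W_t+\eta_t[\Lambda^\circ]\tilde W_t$ started at $W_0$. We have $n^{-1/5}\tau_{t_0}\to0$ and $\sum\eta_t^2\to0$. By Lemma 3, the component of $\tilde W_t$ in the span of $\hat\Phi$ is $c_t(\hat\Phi\Gamma+o(1))$ for $t\le t_0$. The remaining component has norm at most
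$$nc_0e^{(\lambda-\Delta)\tau_t}=nc_0^{\Delta/\lambda}c_t^{1-\Delta/\lambda}\le n\alpha^\Delta\le n^{-5}.\tag{10}$$
Summing the second bound in (1) over the iterations gives $\|\tilde W_t\|_\infty\le Cn^{-4}$. Since $\min|X_{ij}|\ge n^{-5}$, no residual changes sign. Thus $W_t=\tilde W_t$ for $t\le t_0$, and the first $r$ columns of $W_{t_0}$ meet the conditions of Proposition 1.

*Extra columns.* If $k=r$, the sequence is $0$-admissible. If $k>r$, let $N_t$ consist of the last $k-r$ columns. These start orthogonal to $\hat\Phi$, so (10) gives $\|N_{t_0}\|_2\le n\alpha^\Delta$. Afterwards, their norm grows by a factor of at most $e^{T_{t_0}}$, and
$$T_{t_0}\le\frac{2\theta\log(1/\alpha)+4\log n}\lambda\le\frac\Delta4\log\frac1\alpha+C\log n.$$
Since $\log(1/\alpha)\gg\log n$, we obtain $\|N_t\|_\infty\le\sqrt{2n}\|N_t\|_2\le\alpha^{\Delta/2}$ for all $t\ge t_0$. The first $r$ columns are therefore $\zeta$-admissible with $\zeta=\alpha^\Delta$.

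*Convergence.* Apply Proposition 1 with $\varepsilon=\varepsilon_0/2$. It uses a step length of $O(\log n)=o(T)$, so Proposition 2 applies at $t_1$. For $t\ge t_1$, the error is at most $T_t$ when $k=r$. When $k>r$, it is at most $T_t+(n+1)\alpha^\Delta\le T_t+\alpha^{\Delta/2}$. For $t<t_1$, the error is at most $L^2+C\le T_{t_1}\le T_t$. ∎

## 8 Discussions on Spurious Local Minima in Rank $r$

We now show that a benign landscape cannot be deduced from positivity or incoherence. Consider the objective proposed in [2] for the rank-$r$ extension,
$$F(U)=\|U^*U^{*\top}-UU^\top\|_{\ell_1},\qquad U\in\mathbb R^{n\times r}.$$

**Theorem 6.** *Let $r\ge2$ and $n=12N$, where $N\ge\max(1,r-2)$. For a non-empty open set of matrices $U^*\in\mathbb R^{n\times r}$, the function $F$ has a local minimum $U$ with $F(U)>0$. If $r\ge3$, both $U^*$ and $U$ can be taken entrywise positive.*

*Proof.* For $j\in\mathbb Z_{12}$, let $b_j=(\cos\frac{\pi j}6,\sin\frac{\pi j}6)$. Let $z_1,\dots,z_N$ span $\mathbb R^{r-2}$, and take $\varepsilon>0$. Define the rows
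$$u^*_{j,l}=(\varepsilon b_j,\ z_l),\qquad u_{j,l}=((-1)^j\varepsilon b_j,\ z_l).$$
For $r\ge3$, take $\varepsilon$ small and all $z_l$ close to one unit vector. All rows then lie in a narrow cone, and a common rotation makes them positive. Since $F$ is rotation invariant, we compute in the original coordinates.

The residual $R=U^*U^{*\top}-UU^\top$ depends only on $j-j'$. Its values, and those of a multiplier $\Lambda$, are as follows.

| $j-j'$ | $0$ | $\pm1$ | $\pm2$ | $\pm3$ | $\pm4$ | $\pm5$ | $6$ |
|---|---|---|---|---|---|---|---|
| $R/\varepsilon^2$ | $0$ | $\sqrt3$ | $0$ | $0$ | $0$ | $-\sqrt3$ | $0$ |
| $\Lambda$ | $\sqrt3/2$ | $1$ | $\sqrt3/2$ | $0$ | $-\sqrt3/2$ | $-1$ | $-\sqrt3/2$ |

We have $\sum_j\Lambda(j)=0$ and $\sum_j\Lambda(j)(-1)^je^{\mathrm i\pi j/6}=2\sqrt3-2\sqrt3=0$. Hence $\Lambda U=0$. Moreover, $\Lambda=\operatorname{sgn}R$ on the support of $R$, and $|\Lambda|\le\sqrt3/2$ on the zero set $\mathcal Z$ of $R$. For any $H$, with $D=HU^\top+UH^\top$, it follows that
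$$F(U+H)-F(U)\ge\big(1-\tfrac{\sqrt3}2\big)\|\mathcal P_{\mathcal Z}D\|_{\ell_1}-C\|H\|_F^2.\tag{11}$$

We claim that $\mathcal P_{\mathcal Z}D=0$ only if $H$ is an infinitesimal rotation of $U$. All pairs with $j,j'$ even lie in $\mathcal Z$, and the corresponding rows span $\mathbb R^r$. Thus $h_{j,l}=K_0u_{j,l}$ for even $j$, with $K_0$ skew-symmetric. Likewise, $h_{j,l}=K_1u_{j,l}$ for odd $j$.

Put $K=K_0-K_1$. The pairs with $j-j'=\pm3$ give
$$\big\langle K(\pm\varepsilon b_j,z_l),\ (\pm\varepsilon b_{j+3},z_{l'})\big\rangle=0$$
for all even $j$, all $l,l'$, and all four choices of signs. Separating the signs shows that each block of $K$ vanishes. This proves the claim.

By (11), $F(U+H)-F(U)\ge c\|H\|_F$ for all small $H$ normal to the orbit $U\cdot O(r)$. Hence, on the boundary of a thin compact tube around this orbit, $F$ exceeds $F(U)>0$ by a fixed amount. After any sufficiently small perturbation of $U^*$, the minimum over the tube is still positive and attained in the interior. A rotation places this minimizer near $U$, so positivity is preserved. ∎

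If the $z_l$ cycle through a fixed basis, the incoherence and condition number of these examples stay bounded as $n\to\infty$.

## 9 Conclusion

The randomly initialized sub-gradient method solves the $\ell_1$ formulation of the RPCA exactly, at every fixed rank, under the Gaussian factor model. The proof rests on a reduction of the trajectory to positive rank-1 problems. It does not rely on a benign landscape, which fails in general.

Several cases remain open. Rotational invariance is what allows us to diagonalize the random start, so ill-conditioned or positive factors need a further argument. We have not treated growing rank or a vanishing sampling rate. Theorem 6 also leaves the landscape of the positive rank-2 problem undecided.

## Appendix A: Proof of Lemma 2

Put $\kappa=g\nu_r$. The even part of $\psi_{ij}$ is bounded by $b$, where $b=0$ in case (a) and $b=pd$ in case (b). In both cases, $b<\kappa$.

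By the Funk–Hecke formula [20], $\mathcal K$ acts on the radial coefficient of a spherical harmonic of degree $q$ through the kernel
$$k_q=\mathbb E_t\big[\psi_{ij}(|a||a'|t)P_{q,r}(t)\big].$$
Here $t$ is one coordinate of a uniform unit vector. The Gegenbauer polynomial $P_{q,r}$ is normalized by $P_{q,r}(1)=1$, and satisfies $|P_{q,r}|\le1$ on $[-1,1]$. For $r=1$, only $q=0,1$ occur.

For $r\ge2$ and odd $q$, integrating Rodrigues' formula once gives
$$\mathbb E_t\big[\operatorname{sgn}(t)\mathbf 1_{|t|>u}P_{q,r}(t)\big]=P_{q-1,r+2}(u)\,\mathbb E_t\big[|t|\mathbf 1_{|t|>u}\big],\qquad0\le u<1.$$
Also, $|P_{2j,r+2}(0)|=\prod_{i=1}^j\frac{2i-1}{r+2i-1}\le\frac12$ for $j\ge1$.

The odd part of $t\mapsto\psi_{ij}(|a||a'|t)$ is almost everywhere a non-negative mixture of the functions $\operatorname{sgn}(t)\mathbf 1_{|t|>u}$, with weight at least $g$ at $u=0$. Therefore $\kappa\le k_1\le1$, and $|k_q|\le k_1-\kappa/2$ for odd $q\ge3$. For even $q$, we have $|k_q|\le b$. With $\kappa'=\min(\kappa/2,\kappa-b)$, this yields
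$$|k_q|\le(1-\kappa')k_1\qquad\text{for all }q\ne1.\tag{12}$$

The operator with kernel $k_1$ is compact, self-adjoint and positivity preserving. Its norm $\lambda\in[\kappa,1]$ is thus an eigenvalue with an eigenfunction $f\ge0$. The eigenvalue equation shows that $f$ has the same $L^2$ norm on both sides, which we set to one. It also shows that two values of $f$ on one side have ratio at most $1/\kappa$. Hence $\kappa\le f\le1/\kappa$.

The kernel $k_1-\kappa^3ff'$ is non-negative and has the positive eigenfunction $f$, with eigenvalue $\lambda-\kappa^3$. By the Schur test, this is its norm. The kernel $k_1-\lambda ff'$ annihilates the restrictions of $f$ to the sides, and agrees with $k_1-\kappa^3ff'$ on their orthogonal complement.

Consequently, $\mathcal R$ has norm at most $\lambda-\kappa^3$ in degree one. By (12), it has norm at most $(1-\kappa')\lambda$ in every other degree. The lemma follows with $\Delta=\frac14\min(\kappa^3,\kappa\kappa')$. ∎

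## Appendix B: Proof of Lemma 3

The first two bounds in Statement 1 follow from Gaussian tails, (3), and a union bound. By (3), the variables $|X_{ij}|^{-1/5}$ have bounded second moments. They are independent for disjoint index pairs, so Chebyshev's inequality gives the third bound.

Let $R_{ij}=\Lambda^\circ_{ij}-\lambda\langle\Phi_i,\Phi_j\rangle$, a bounded array. For fixed $q\ge2$, expand $\operatorname{tr}[R]^{2q}$ over closed walks. A walk with distinct vertices has expectation equal to the corresponding term of $\operatorname{tr}\mathcal R^{2q}$. The other walks have total weight $O_q(1/m)$. Thus
$$\mathbb E\operatorname{tr}[R]^{2q}\le C(\lambda-2\Delta)^{2q-2}+O_q(1/m).$$
Apply Markov's inequality, and let first $n$ and then $q$ tend to infinity. This gives $\|[R]\|_{\rm op}\le\lambda-\Delta$ w.h.p. The operator $[\Lambda^\circ]-[R]$ has at most $r$ positive eigenvalues. By Weyl's inequality, the $(r+1)$-th eigenvalue of $[\Lambda^\circ]$ is at most $\lambda-\Delta$.

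Conditioning on $a_i$ and computing variances shows that $\|[\Lambda^\circ]\Phi-\lambda\Phi\|_2=O(m^{-1/2})$ in probability. Similarly, the Gram matrix of $\Phi$ is $I_r+O(m^{-1/2})$. By the spectral gap, the component of $\Phi$ outside the span of the top $r$ eigenvectors is $O(m^{-1/2})$.

Projecting onto this span and orthonormalizing gives $\hat\Phi$, with both $\|\hat\Phi-\Phi\|_2$ and $\|[\Lambda^\circ]\hat\Phi-\lambda\hat\Phi\|_2$ of order $m^{-1/2}\le n^{-1/4}$. Statements 2 and 3 follow. ∎

## Appendix C: Proof of Proposition 2

The constants $c,C$ below do not depend on $\varepsilon_0$ once it is small. We use without comment that the empirical moments of the $a_i$ on each side converge to their Gaussian values.

**Step 1: Uniform inequalities.** Define the 1-Lipschitz functions
$$\ell_{ij}(x)=\omega_{ij}\big(\operatorname{sgn}(S_{ij})x-\mathbf 1\{S_{ij}=0\}|x|\big).$$
We claim that w.h.p., for all $i$, $h$ and $H$,
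$$\mathbb A_{j|i}\ell_{ij}(\langle h,a_j\rangle)\le-\tfrac g2|h|,\tag{13}$$
$$\mathbb A_{ij}\ell_{ij}(D_{ij})\le-g\,\mathbb A_{ij}|D_{ij}|+n^{-1/5}\|H\|_1,\quad\text{where }D_{ij}=\langle h_i,a_j\rangle+\langle a_i,h_j\rangle.\tag{14}$$

For a fixed unit vector $h$, the left side of (13) averages independent sub-Gaussian variables with means at most $-g\sqrt{2/\pi}$. It is $C$-Lipschitz in $h$. A net of constant size and a union bound prove (13).

In (14), the linear part of $\ell_{ij}$ contributes at most $2\|H\|_1\max_i|\mathbb A_{j|i}\omega_{ij}\operatorname{sgn}(S_{ij})a_j|$. Given $\Omega$ and $S$, these averages are Gaussian, so the maximum has expectation $O(\sqrt{\log n/m})$.

For the other part, the variables $\chi_{ij}=\omega_{ij}\mathbf 1\{S_{ij}=0\}$ are independent up to symmetry and have means at least $g$. Let $\epsilon_{ij}=\epsilon_{ji}$ be independent random signs. The contraction inequality [21, Theorem 4.12] states that removing 1-Lipschitz functions vanishing at zero from the expected absolute supremum of a Rademacher sum costs a factor of at most two. With symmetrization, it gives
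$$\mathbb E\sup_{\|H\|_1\le1}\big|\mathbb A_{ij}(\chi_{ij}-\mathbb E\chi_{ij})|D_{ij}|\big|\le8\,\mathbb E\max_i|\mathbb A_{j|i}\epsilon_{ij}a_j|=O(\sqrt{\log n/m}).$$
Both bounds are $o(n^{-1/5})$, which proves (14).

Next, let $\Lambda$ be a $\zeta$-sign at $W$, and put $E_{ij}=\langle w_i,w_j\rangle-M^*_{ij}$. Entrywise, $\Lambda(S-E)\ge\omega|S-E|-2\zeta$. Hence $\Lambda E\le\omega(|S|-|S-E|)+2\zeta\le\ell(E)+2\zeta$. For every real $x$, it follows that
$$\Lambda_{ij}x\le\ell_{ij}(x)+2|x-E_{ij}|+2\zeta.\tag{15}$$

**Step 2: The solution manifold.** Let $\mathcal M$ consist of the matrices $Z$ with rows $Qa_i$ on $I_1$ and $Q^{-\top}a_j$ on $I_2$. Here $Q$ is invertible, and is orthogonal in the symmetric case. Write $K\cdot Z$ for the matrix with rows $Kz_i$ on $I_1$ and $-K^\top z_j$ on $I_2$, with $K$ skew-symmetric in the symmetric case. These matrices form the tangent space at $Z$.

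The manifold lies in the space of matrices whose rows depend linearly on $a_i$ on each side. This space has fixed dimension, its inner product converges as $n\to\infty$, and $\|\cdot\|_\infty\le CL\|\cdot\|_2$ on it. By the tubular neighborhood theorem, the nearest-point map $\Pi$ onto $\mathcal M$ has uniformly bounded first and second derivatives within a fixed distance of the points with orthogonal $Q$.

For $W$ in this neighborhood, put
$$Z=\Pi(W),\quad H=W-Z,\quad D_{ij}=\langle h_i,z_j\rangle+\langle z_i,h_j\rangle,\quad e=\mathbb A_{ij}|D_{ij}|.$$
Absorbing $Q$ into $h$ shows that (13) and (14) hold with $z$ in place of $a$, up to constant factors. We claim that
$$\|H\|_1\le CLe,\qquad\|H\|_1^2\le Ce\|H\|_2.\tag{16}$$

On each side, the average of $z_jz_j^\top/|z_j|$ has a bounded inverse. Applying this inverse to $z_j/|z_j|$ gives vectors $q_j$ with $|q_j|\le C$ such that $q_jz_j^\top$ averages to $I_r$. Let $P_1,P_2$ be the averages of $q_jh_j^\top$ on the two sides.

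For $i\in I_1$, we have $\mathbb A_{j|i}D_{ij}q_j=h_i+P_2z_i$, and the analogous identity holds on $I_2$. These vectors have average norm at most $Ce$. Averaging them against $q_i^\top$ gives $\|P_1^\top+P_2\|\le Ce$. With $K=(P_1^\top-P_2)/2$, we obtain
$$H=K\cdot Z+\tilde H,\qquad\|\tilde H\|_1\le Ce,\qquad\|\tilde H\|_2\le C\|H\|_2.$$
Since $H$ is orthogonal to $K\cdot Z$, we have $\|K\|\le C\mathbb A_i|z_i||\tilde h_i|$. This is at most $CLe$. By two applications of Cauchy–Schwarz, it is also at most $C(e\|H\|_2)^{1/2}$. As $e\le C\|H\|_2$, (16) follows.

**Step 3: One iteration.** Suppose that $W$ is within $C\varepsilon_0$ of a point with orthogonal $Q$, that $\|H\|_2\le2\varepsilon_0$, and that $R:=\|H\|_\infty\le L^2$. Let $G=[\Lambda]W$, so that $\|G\|_\infty\le C$. A superscript $+$ denotes quantities at $W+\eta G$.

By symmetry, $2\langle H,G\rangle=\mathbb A_{ij}\Lambda_{ij}(D_{ij}+2\langle h_i,h_j\rangle)$. Apply (15) with $x=D_{ij}$, followed by (14) and (16). For small $\varepsilon_0$ and large $n$,
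$$2\langle H,G\rangle\le-ge+Cn^{-1/5}\|H\|_1+C\|H\|_1^2+2\zeta\le-\tfrac g2e+2\zeta.$$
Consequently,
$$\|H^+\|_2^2\le\|H\|_2^2-c\eta\|H\|_1/L+C\eta(\eta+\zeta).\tag{17}$$

For a single row, (15) with $x=\langle h_i,z_j\rangle$ and (13) give
$$\langle h_i,G_i\rangle\le-c|h_i|+CL^2\|H\|_1+2\zeta.$$

We must also control the motion of $Z$. The symmetry of $\Lambda$ implies $\langle K\cdot W,G\rangle=0$. Thus $|\langle K\cdot Z,G\rangle|=|\langle K\cdot H,G\rangle|\le C\|K\|\|H\|_1$, so the tangential part of $G$ has norm at most $C\|H\|_1$. The derivative of $\Pi$ at $W$ vanishes on the normal space at $Z$. Hence $\|Z^+-Z\|_\infty\le CL\eta(\|H\|_1+\eta)$. Combining this with the row estimate yields
$$(R^+)^2\le R^2-c\eta R+CL^3\eta(\|H\|_1+\eta+\zeta).\tag{18}$$

Define $\mathcal V=R^2+C_1L^4\|H\|_2^2$. Choose $C_1$ large enough that the $\|H\|_1$ term of (17) cancels that of (18). Since $\mathcal V\le CL^4R^2$, there is $c_1\in(0,1)$ such that
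$$\mathcal V^+\le\mathcal V-c_1L^{-2}\eta\sqrt{\mathcal V}+CL^4\eta(\eta+\zeta).\tag{19}$$

**Step 4: Induction.** The conditions of Step 3 hold at $t_1$, where $\mathcal V\le9L^2+C_1L^4\varepsilon_0^2\le L^4/2$ for small $\varepsilon_0$. Since $\sum_t\eta_t(\eta_t+\zeta)\to0$, inequalities (17) and (19) preserve $\|H\|_2\le2\varepsilon_0$ and $\mathcal V\le L^4$.

In the asymmetric case, we must also check that $Q$ stays nearly orthogonal. Consider the difference between the averages of $w_iw_i^\top$ on the two sides. It is $O(\varepsilon_0)$ at $t_1$. Each step changes it by $O(\eta_t^2)$, because the first-order terms cancel, so it remains $O(\varepsilon_0)$. Together with $\|H\|_2\le2\varepsilon_0$, this forces the singular values of $Q$ to be $1+O(\varepsilon_0)$. Thus (19) holds for all $t\ge t_1$.

Finally, set $\mathcal E_t=c_1(\eta_t+\zeta)/(4\gamma L^2)$. We show that $\mathcal V_t\le\mathcal E_t^2$. This holds at $t_1$, since $T_{t_1}/L^4\to\infty$. If it holds at $t$, then (19) and $\gamma L^8\to0$ give
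$$\mathcal V_{t+1}\le\mathcal E_t^2-\frac{c_1\eta_t}{2L^2}\mathcal E_t\le\Big(\mathcal E_t-\frac{c_1\eta_t}{4L^2}\Big)^2=\mathcal E_{t+1}^2.$$
The entrywise error is therefore at most $(CL+R_t)R_t\le2L^2\mathcal E_t\le T_t+\zeta/\gamma$. ∎
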